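\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\an}[1]{\langle#1\rangle}
\newcommand{\trans}{^\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\proof}{\textbf{Proof.\ }}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corol}[theo]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Positive diagonal scaling of a tensor with a fixed number of modes\\
in almost input-sparsity time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cB$ be a nonnegative $d$-mode tensor with $N$ positive entries and $n$ slices.
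For fixed $d$ and $\delta>0$ we give a randomized variant of the Newton method which either scales $\cB$
to within $\eps$ of prescribed slice sums, or certifies that no scaling exists.
Its expected number of operations on real numbers is $O(N^{1+\delta}+n^{2.88}+L^{O(1)})$, where $L$ is
logarithmic in $N/\eps$ and doubly logarithmic in the spread of the positive entries.
The zero pattern is arbitrary, and the exponent $2.88$ does not depend on $d$.
\end{abstract}

\section{Introduction}

Write $\an{m}=\{1,\ldots,m\}$. Let $d\ge2$, and let
$\cB=[b_{i_1,\ldots,i_d}]\in\R_+^{m_1\times\ldots\times m_d}$ have $N$ positive entries.
Fixing one index gives a \emph{slice} of $\cB$, so there are $n=m_1+\ldots+m_d$ slices.
We assume that none of them is zero; hence $n\le dN$. Let $s_k(\cB)\in\R^{m_k}$ list the sums of the slices in mode $k$.
Given $x_k\in\R^{m_k}$, $k\in\an d$, the tensor
\begin{equation}\label{scaling}
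\cA=[b_{i_1,\ldots,i_d}\,e^{x_{1,i_1}+\ldots+x_{d,i_d}}]
\end{equation}
is a \emph{positive diagonal scaling} of $\cB$. The problem is to achieve $s_k(\cA)=s_k$, $k\in\an d$,
for given positive probability vectors $s_1,\ldots,s_d$.

Conditions for solvability are due to Bapat--Raghavan \cite{BR89}, Franklin--Lorenz \cite{FL89} and
Friedland \cite{Fri}. Friedland's condition fails, in particular, if there are vectors $x_k$ with
\begin{equation}\label{cert}
s_k\trans x_k=0\ \ (k\in\an d),\qquad x_{1,i_1}+\ldots+x_{d,i_d}<0\ \text{ whenever }b_{i_1,\ldots,i_d}>0 .
\end{equation}
Indeed, no nonnegative tensor vanishing at the zeros of $\cB$ then has the required slice sums.
Friedland obtains the scaling by minimizing a sum of exponentials, and suggests that some variant
of the Newton method should be faster than the Sinkhorn algorithm. One Sinkhorn sweep costs $O(N)$ operations.
So the most one can hope for is a high precision solution at about the price of one sweep.

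For matrices this hope has been realized, see \cite{AZ17,CMTV17} and finally \cite{CKL22}.
The proofs rest on the connection with graphs. For $d\ge3$ the bounds known to us are as follows, up to logarithmic factors.
The Sinkhorn algorithm is guaranteed to reach error $\eps$ in $\eps^{-2}$ sweeps \cite{LHCJ22}.
The interior point method of \cite{BLNW20} takes $\sqrt N$ Newton steps, and the cutting plane method \cite{LSW15}
takes $Nn+n^3$ operations. For the related linear program of multimarginal transport, the method of \cite{LS19}
gives a leading term $N\sqrt n$, and the recent algorithms of \cite{Aug26} take $N/\eps$ operations on dense tensors.
The algorithm of \cite{BLSS20} is nearly linear for tall linear programs with dense rows, but its bound here is $Nn+n^3$.
Franks and Reichenbach \cite{FR21} asked whether tensors can be scaled to high precision with linear or mild dependence on $N$.
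They showed that the trust region methods used for matrices cannot do this, already for $d=3$.

In this paper we give such an algorithm for every fixed $d$.
An \emph{operation} is an arithmetic operation, a comparison or an evaluation of $\exp$ or $\log$ on real numbers,
or the drawing of a uniform random number.

\begin{theo}\label{maintheo}
Fix $d\ge2$ and $\delta>0$. There are a constant $C=C(d,\delta)$ and a randomized algorithm with the following property.
Given the list of positive entries of $\cB$, the vectors $s_1,\ldots,s_d$ and $\eps\in(0,1)$,
it returns $x_1,\ldots,x_d$ satisfying one of the following conditions.
\begin{enumerate}
\item The tensor (\ref{scaling}) satisfies $\sum_k\|s_k(\cA)-s_k\|_1\le\eps$.
\item The relations (\ref{cert}) hold.
\end{enumerate}
The expected number of operations is
\begin{equation}\label{time}
O(N^{1+\delta}+n^{2.88}+L^C).
\end{equation}
Here $L=\log(3N/\eps)+\log\log(3b_{\max}/b_{\min})$, and $b_{\max},b_{\min}$ are the largest and the smallest positive entry of $\cB$.
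\end{theo}

Thus the cost is almost linear in the size of the input once $N\ge n^{2.88}$ and $L\le N^{1/C}$.
This covers dense cubical tensors for each $d\ge3$. For large $d$ it also covers very sparse ones,
since the threshold $n^{2.88}$ does not grow with $d$.
The weak dependence on $b_{\max}/b_{\min}$ gives a result on multimarginal transport with forbidden cells.

\begin{corol}\label{transport}
Fix $d\ge 2$ and $\delta>0$. Let $N$ allowed cells be given, with costs in $[0,1]$. Suppose that some nonnegative
tensor supported on them has slice sums $s_1,\ldots,s_d$, and let $\mathrm{OPT}$ be the least cost of such a tensor.
For $\eps\in(0,1)$ one can find a nonnegative $\cA$ supported on these cells, with $\sum_k\|s_k(\cA)-s_k\|_1\le\eps$ and cost at most
$\mathrm{OPT}+\eps$, in an expected number (\ref{time}) of operations, where $L=\log(3N/\eps)$.
\end{corol}

Both results follow from a theorem on arbitrary sparse exponential sums.

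\begin{theo}\label{expsum}
Fix $d\ge2$ and $\delta>0$. Let $n\le dN$, and let $a_1,\ldots,a_N\in[-1,1]^n$ be nonzero vectors, each with at most $d$
nonzero coordinates. Let $R\ge3$, $\|s\|\le R$ and $\sum_ie^{c_i}\le1$. Put
\[
f(y)=\sum_{i=1}^Ne^{a_i\trans y+c_i},\qquad F(y)=f(y)-s\trans y+\frac{\|y\|^2}{2R}.
\]
Then a point $y$ with $\|\nabla F(y)\|\le1/R$ can be found in an expected number (\ref{time}) of operations, where $L=\log(NR)$.
\end{theo}

In \S2 we minimize $F$ in about $\sqrt n$ steps. The potential used there is modeled on the Lewis weight barrier of
Lee and Sidford \cite{LS19}. Its gradient can be estimated by sampling, an idea used by Apers and Gribling \cite{AG23}.
For this one must find, without reading all the terms, those that have moved substantially.
This reduction to a detection problem comes from van den Brand et al.\ \cite{BLSS20,BLN20}.
Detection is done with expander decompositions in \cite{BLN20} for graphs, and in \cite{JKLS25} for generalized flows, where rows still have two nonzero entries.

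Our main work, in \S3 and \S4, is detection for rows with any fixed number of nonzero entries. The difficulty is cancellation:
the numbers $a_i\trans h$ may be tiny compared with the coordinates of $h$, on a subspace of large dimension.
We split the rows into few groups, in each of which the column space has a sparse and well conditioned spanning set.
We then show that this set needs few repairs as rows are deleted. The results above are proved in \S5.

\section{A variant of the Newton method}

We use the notation of Theorem \ref{expsum}. Unmarked norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.
Matrices of order $m$ can be multiplied in $O(m^{2.372})$ operations \cite{WXXZ24}.
At the same cost one can either invert a symmetric matrix and certify that it is positive definite, or find a nonzero vector
on which its form is nonpositive. (Treat the leading half recursively, and then its Schur complement.)

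Let $\omega=n/(dN)\le1$ and $p=\lceil100\log(3dN)\rceil$. For $z\in\R$ and $u>0$ put
\[
\sigma=1+\frac1p\log(1+e^{-z}),\quad \lambda=\frac u{\sigma^2},\quad
G(z,u)=e^z\Big(1+\frac u2\Big)+\omega\Big(\frac{\lambda^p}{2p}+\frac\lambda2-\log\sigma\Big),
\]
\[
w=\omega(\lambda^p+\lambda),\qquad \kappa^0=e^z+\frac\omega{\sigma^2},\qquad
\kappa=2G_u=\kappa^0+\frac{\omega\lambda^{p-1}}{\sigma^2},
\]
\[
\tau=\kappa u+\omega=e^zu+w+\omega,\qquad g=G_z-e^z=\frac{e^zu}2+(w+\omega)\frac{|\sigma'|}\sigma .
\]
We have $\sigma'=-1/(p(1+e^z))$ and $0<\sigma''\le e^z/p$. If $\sigma\ge3/2$ then $e^z\le2e^{-p\sigma/3}$. It follows that
\begin{equation}\label{sig}
e^z\sigma^4\le\frac{\omega}{100}\ \text{ if }\sigma\ge\frac32,\qquad
|(\log\sigma)'|\le\frac1{p\sigma},\qquad |(\log\kappa^0)'|\le\frac2\sigma .
\end{equation}

A \emph{state} consists of $y\in\R^n$, a positive definite matrix $X$ and parameters $t,\rho>0$. A subscript $i$ denotes evaluation at
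$z_i=a_i\trans y+c_i+\log t$ and $u_i=a_i\trans Xa_i$. Define
\[
\Phi(y,X)=\sum_iG(z_i,u_i)-ts\trans y+\frac\rho2(\|y\|^2+\tr X)-\frac12\log\det X .
\]
With $H=\rho I+\sum_i\kappa_ia_ia_i\trans$ we have
\begin{equation}\label{grad}
\nabla_y\Phi=\sum_i(e^{z_i}+g_i)a_i-ts+\rho y,\qquad \nabla_X\Phi=\tfrac12(H-X^{-1}).
\end{equation}
So $X$ plays the role of the inverse of a damped Hessian of $tf$. We use the norm
$\|(h,D)\|_X^2=h\trans X^{-1}h+\|X^{-1/2}DX^{-1/2}\|_F^2$ and its dual $\|\cdot\|_X^*$.

Call a state \emph{balanced} if $0.9X^{-1}\preceq H\preceq1.1X^{-1}$. Then $\kappa_iu_i\le1.1$ and
$\sum_i\tau_i\le2.1n$. Treating $\sigma<3/2$ and $\sigma\ge3/2$ separately, we get for each $i$
\begin{equation}\label{bal}
\tau\le2.1,\quad\lambda\le1.02,\quad e^zu\le3\kappa,\quad g\sigma\le\tau,\quad
(\kappa-e^z)\sigma^2\le w+\omega\le3\kappa\sigma^2 .
\end{equation}

\begin{lemma}\label{local}
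Let $\gamma_0=c/p$, with a small constant $c>0$. Suppose that $\|\nabla\Phi\|_X^*\le0.01$ at $(y,X,t,\rho)$.
Let $(y',X',t',\rho')$ be such that $\|(y'-y,X'-X)\|_X$, $|\log(t'/t)|$ and $|\log(\rho'/\rho)|$ are at most $\gamma_0$.
Then the second state is balanced, and each $\kappa_i^0$ changes by at most a factor $2$. The eigenvalues of the Hessian of $\Phi$ at the second state, relative to
$\|\cdot\|_X$, lie between $\mu=1/(4p^2)$ and $\Lambda=O(p)$.
\end{lemma}
\proof
At the first state $0.98X^{-1}\preceq H\preceq1.02X^{-1}$. Each $u_i$ changes by a factor $1+O(\gamma_0)$, and $z_i$ changes by at most
$\gamma_0(\sqrt{u_i}+1)\le3\gamma_0\sigma_i$. By (\ref{sig}), the numbers $\sigma_i,\lambda_i,\kappa^0_i$ change by factors $1+O(\gamma_0)$,
and $\kappa_i$ by a factor $1+O(c)$. This proves the first two claims.

Now differentiate twice at a balanced state in a direction $(h,D)$. For one term let
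$\dot z=a\trans h$, $\psi=a\trans Da/u$ and $\phi=\sigma'\dot z/\sigma$. Then
\[
\ddot G=e^z\Big[\Big(1+\frac u2\Big)\dot z^2+u\psi\dot z\Big]
+\sum_{j\in\{1,p\}}\frac{\omega\lambda^j}2\big[j(\psi-2\phi)^2-\psi^2\big]
+(w+\omega)\Big(\phi^2-\frac{\sigma''}\sigma\dot z^2\Big).
\]
The first bracket is at least $\dot z^2/2-u^2\psi^2/(2+2u)$. If $\sigma<3/2$ then $u<3$, and otherwise $e^zu\le w/100$.
So the first term is at least $e^z\dot z^2/2-(0.4e^zu+0.005w)\psi^2$.
Also $(\psi-2\phi)^2+\phi^2\ge\psi^2/5$ and $(w+\omega)\sigma''\le0.03e^z$. Therefore
\[
\ddot G\ \ge\ 0.4e^z\dot z^2+\tfrac12(w+\omega)\phi^2-0.405\,\kappa u\psi^2
\ \ge\ \frac{\kappa\dot z^2}{2p^2}-0.405\,\kappa u\psi^2 ,
\]
where we used (\ref{bal}) and $(1+e^z)^{-2}\ge1-2e^z$. In the other direction, (\ref{bal}) gives
$\ddot G\le O(p)(\kappa\dot z^2+\kappa u\psi^2)$.
Let $\tilde D=X^{-1/2}DX^{-1/2}$, with $X$ taken at the state under consideration. Then
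\[
\sum_i\kappa_iu_i\psi_i^2\le\sum_i\kappa_i\|\tilde DX^{1/2}a_i\|^2\le1.1\|\tilde D\|_F^2 .
\]
The remaining terms of $\Phi$ contribute $\rho\|h\|^2+\frac12\|\tilde D\|_F^2$. Hence
$\ddot\Phi\ge h\trans Hh/(2p^2)+0.05\|\tilde D\|_F^2$ and $\ddot\Phi\le O(p)(h\trans Hh+\|\tilde D\|_F^2)$.
The norms at the two states agree up to a factor $1+O(\gamma_0)$. \qed

\begin{lemma}\label{path}
There are $\gamma=p^{-O(1)}$ and a procedure which finds $y$ with $\|\nabla F(y)\|\le1/R$ in $\sqrt n\,Lp^{O(1)}$ steps.
A step receives $\nabla\Phi$ with an error at most $\gamma$ in $\|\cdot\|_X^*$, uses $O(n^{2.372})$ operations, and moves $(y,X)$
by at most $1$ in $\|\cdot\|_X$. The parameters change only between steps, and $\log t$ is nondecreasing with total increase $O(L)$.
All states are balanced and satisfy $\kappa_i^0\le e^{O(L)}$ and $\|X\|\le e^{O(L)}$.
\end{lemma}
\proof
Let $\gamma_1=\mu\gamma_0/10$ and $\gamma=\mu\gamma_1/(10\Lambda)$. Call a state \emph{centered} if $\|\nabla\Phi\|^*_X\le\gamma_1$.
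Take a centered state and change $\log t,\log\rho$ by at most $\gamma_0$, in such a way that the gradient has norm at most $2\gamma_1$.
By Lemma \ref{local}, $\Phi$ is strongly convex on the ball of radius $\gamma_0$, and has a critical point within distance
$2\gamma_1/\mu=\gamma_0/5$. Run gradient descent with step size $1/\Lambda$ in the fixed norm $\|\cdot\|_X$.
After $j$ steps the distance to the critical point is at most $(1-\mu/\Lambda)^j\gamma_0/5+2\gamma/\mu$.
So the iterates stay in the ball, and after $p^{O(1)}$ steps the state is centered again.

Start with $t=R^{-3}$, $\rho=(10dN/\gamma_1)^2$, $y=0$ and $X=I/\rho$. This state is centered by (\ref{grad}).
In the first phase lower $\rho$ to $t/R$, keeping $t$ fixed. In the second phase raise $t$, keeping $\rho=t/R$.
We show that the derivative of $\nabla\Phi$ with respect to $\log\rho$ along this schedule has dual norm $O(\sqrt{pn})$.
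Then $\log\rho$ may be changed by a small multiple of $\gamma_1/\sqrt{pn}$ at a time.

\emph{First phase.} The derivative is $(\rho y,\rho I/2)$. As $\rho X\preceq1.1I$, it suffices to show that $\rho\|y\|^2=O(pn)$,
and to do this at the critical point near a centered state. Let $z_i^0=c_i+\log t\le0$. Then $a_i\trans y=z_i-z_i^0\ge-p\sigma_i$ and
$e^{z_i}a_i\trans y\ge e^{z_i}-e^{z_i^0}$. So $y\trans\nabla_y\Phi=0$ and (\ref{bal}) give
\[
\sum_ie^{z_i}+\rho\|y\|^2\le1+p\sum_i\tau_i+tR\|y\| .
\]
Since $tR\le\sqrt\rho$, the left side is $O(pn)$. This also bounds $\kappa_i^0$.

\emph{Second phase.} The derivative of $\nabla_y\Phi$ is $\nabla_y\Phi+\sum_i\zeta_ia_i$, where
$\zeta=G_{zz}-G_z=O((w+\omega)/\sigma)$. The squared dual norm of the last sum is at most
$1.1\sum_i\zeta_i^2/\kappa_i=O(n)$. Since $|\partial\kappa/\partial z|=O(\kappa)$, the derivative of $H$ lies between $-O(1)H$ and $O(1)H$,
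and has dual norm $O(\sqrt n)$.

In this phase $\nabla_y\Phi=t\nabla F+\sum_ig_ia_i$. So at a critical point $\|\nabla F(y)\|=O(n/t)\le e^{O(L)}$. By strong convexity,
$\|y\|\le R\|\nabla F(y)-\nabla F(0)\|$ and $F(y)\le F(0)+y\trans\nabla F(y)$. Hence $f(y)\le e^{O(L)}$ there, with a constant independent of $t$.
By Lemma \ref{local} and (\ref{bal}), all nearby states have $\kappa_i\le te^{O(L)}$, and so $\|X^{-1}\|\le te^{O(L)}$.
At a centered state we conclude that $\|\nabla F(y)\|\le e^{O(L)}/\sqrt t$. Thus we can stop at $t=e^{O(L)}$.
Finally, $\|X\|\le1.1/\rho\le e^{O(L)}$ in both phases. \qed

\section{Mixing sets of rows}

In this section and the next, $d$ and $0<\delta<1$ are fixed, $N$ is large and $n\le dN$. Put $\alpha_d=\delta$, and for $\ell=d,\ldots,2$ let
\[
r_\ell=\Big\lceil\frac{10\cdot2^d}{\delta\alpha_\ell}\Big\rceil,\qquad \alpha_{\ell-1}=\frac{c_*}{r_\ell^2},\qquad \eta_\ell=N^{-1/r_\ell}.
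\]
Here $c_*=c_*(d)>0$ is small. Let $K_\ell=N^{\alpha_\ell}$ for $\ell\in\an d$. Then
\begin{equation}\label{hier}
K_{\ell-1}^{O(r_\ell)}\le\eta_\ell^{-1/2},\qquad \eta_\ell^{-1}\le K_\ell^{1/10}.
\end{equation}
All constants in exponents below depend on $d$ alone, and $c_*$ is chosen after them.

Let $\Omega$ be a set of at most $N$ \emph{rows}. Each row $i$ has \emph{positions} $\iota_1(i),\ldots,\iota_d(i)\in\an n$.
For $\emptyset\ne S\subseteq\an d$ join two rows if $\iota_k$ agrees on them for some $k\in S$. The connected components form a partition $\pi_S$ of $\Omega$
into at most $n$ \emph{blocks}, of \emph{type} $S$ and \emph{level} $|S|$. Blocks of different types are regarded as distinct.
Let $P_S$ be the doubly stochastic $\Omega\times\Omega$ matrix which averages over the blocks of $\pi_S$. If $T\subseteq S$, then $\pi_T$ refines $\pi_S$ and $P_SP_T=P_TP_S=P_S$.

Let $S,T$ be incomparable and $\ell=|S\cup T|$. Call an entry of the symmetric matrix $(P_TP_SP_T)^{r_\ell}$ \emph{large} if it exceeds the corresponding entry of
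$K_\ell P_{S\cup T}$. We say that $\Omega$ is \emph{mixing} if, for every such pair, the large entries sum to at most $\eta_\ell^2|\Omega|$.

The next proof combines the random walk argument of Arora, Barak and Steurer \cite{ABS15} with Broder's min-wise hashing \cite{Bro97}.

\begin{lemma}\label{mix}
Every $\Omega$ can be partitioned into $O(N^\delta\log N)$ mixing sets, each taken with its own partitions $\pi_S$,
in $N^{O(\delta)}(|\Omega|+n^{2.372})$ expected operations.
\end{lemma}
\proof
Suppose that the pair $S,T$ violates the definition, and write $r,\eta,K$ for $r_\ell,\eta_\ell,K_\ell$. We shall find a subset of at least $\eta^5|\Omega|$ rows,
such that the block of type $S\cup T$ containing any one of them shrinks by a factor at least $\sqrt K$.

Form the bipartite multigraph whose vertices are the blocks of $\pi_S$ and $\pi_T$ and whose edges are the rows. Its components are the blocks of $\pi_{S\cup T}$.
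Let $b$ be the number of edges of the component under consideration, and let $\vol$ denote the sum of degrees.
Let $q_j(z,v)\deg v$ be the probability that the random walk from $z$ is at $v$ after $j$ steps. Then $q_j$ is symmetric and at most $1$.
Start the walk $v_0,\ldots,v_{2r}$ at a block of $\pi_T$ chosen in proportion to its degree, and put $Y_j=q_j(v_0,v_j)$.
Our assumption says that $\Pr[Y_{2r}>K/b]>\eta^2$.

Given $v_0$, the set $\{v:q_{2r}(v_0,v)>K/b\}$ has volume at most $b/K$. The degree measure is stationary, so for each $j$
\[
\Pr[Y_j<K^{2/3}/b,\ Y_{2r}>K/b]\le K^{-1/3}.
\]
Hence with probability at least $\eta^2/2$ all $Y_j$ lie in $[K^{2/3}/b,1]\subseteq[1/N,1]$. In that event $Y_{j+1}\ge\eta Y_j$ for some $j<2r$.
By the pigeonhole principle there are $j$ and a power of two $\theta\in[K^{2/3}/2,N]$ such that the event
\begin{equation}\label{event}
\min(Y_j,Y_{j+1})\ge\theta/b,\qquad Y_j\le2\theta/(\eta b)
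\end{equation}
has probability at least a constant multiple of $\eta^2/\log N$.

Let $B(v)=\{z:\max_{m\le2r}q_m(z,v)\ge\theta/b\}$. Then $\vol B(v)\le(2r+1)b/\theta\le b/\sqrt K$.
The probability that $v_0=z$ and that step $j+1$ uses a given edge from $v$ to $v'$ is $q_j(z,v)\deg z/|\Omega|$. So the probability of (\ref{event}) is at most
\begin{equation}\label{overlap}
\frac1{|\Omega|}\sum_{\text{edges }vv'}\frac{2\theta}{\eta b}\,\vol(B(v)\cap B(v')).
\end{equation}
Give each vertex $z$ an independent exponential clock of rate $\deg z$. Label $v$ by the element of $B(v)$ whose clock rings first, if $B(v)\neq\emptyset$.
Keep the edges whose ends have the same label. An edge $vv'$ is kept with probability at least $\vol(B(v)\cap B(v'))\,\theta/((4r+2)b)$.
By (\ref{overlap}), the expected fraction kept is at least $\eta^4$.
The rows of a new block of type $S\cup T$ have a common label $z$. Their ends lie in $B(z)$, so there are at most $b/\sqrt K$ of them.

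The matrices $q_j$ cost $O(n^{2.372})$ operations, and they also decide whether $\Omega$ is mixing.
Trying all $\theta$, we keep a fraction $\eta^5$ after $O(\eta^{-4}\log N)$ trials on average, each of cost $O(|\Omega|+n^2)$.

Repeat this as long as the remaining set is not mixing. Blocks never grow, so each union $S\cup T$ occurs at most $2/\alpha_\ell$ times.
By the choice of $r_\ell$ we end with a mixing set of at least $N^{-\delta}|\Omega|$ rows. Remove it from $\Omega$ and start again. \qed

\section{Sparse frames}

Let $\Omega$ be mixing and $\log N\le L\le K_1^{1/2}$. Each row $i$ carries numbers $v_{i,1},\ldots,v_{i,d}$ of modulus at most $e^L$.
Rows will be deleted; the others are \emph{live}. The partitions $\pi_S$, the matrices $P_S$ and the sizes $|J|$ of blocks always refer to the initial $\Omega$.
At the outset we delete every row in which, for some pair $S,T$, the large entries sum to more than $\eta_{|S\cup T|}$.
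These form a fraction at most $4^d\max_\ell\eta_\ell$ of $\Omega$.

We consider functions $\vp:\Omega\to\R^{d+1}$. When a row is deleted, all functions are set to zero there. For an operator $Z$ on functions, $|Z|$ denotes
the $\Omega\times\Omega$ matrix of the norms of its $(d+1)\times(d+1)$ entries. Inequalities between such matrices are entrywise.
Let $\nu=e^{-L}/d$, and let $\mathbf e_0,\ldots,\mathbf e_d$ be the standard basis of $\R^{d+1}$. For $k\in\an d$ and $j\in\an n$ define
\[
\chi_{k,j}(i)=v_{i,k}\mathbf e_0+\nu\mathbf e_k\ \text{ if $i$ is live and }\iota_k(i)=j,\qquad \chi_{k,j}(i)=0\ \text{ otherwise}.
\]
For $J\in\pi_S$ let $\cZ_J$ be the span of the $\chi_{k,j}$ with $k\in S$ and $j\in\iota_k(J)$. These functions are supported in $J$.
Because of the coordinates $\nu\mathbf e_k$, the nonzero ones are independent. Moreover, if $\vp=\sum_{k\in S}\vp_k$ with $\vp_k$ in the span of the $\chi_{k,j}$, then
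\begin{equation}\label{floor}
\|\vp_k\|\le e^{O(L)}\|\vp\| .
\end{equation}

Each block $J$ owns a matrix $U_J$ whose columns belong to $\cZ_J$. Initially it has no columns.
A \emph{subblock} of $J\in\pi_S$ is a block $J'\subseteq J$ of a type $T\subseteq S$. It is \emph{proper} if $T\ne S$.
Let $\beta_1,\ldots,\beta_d\in(0,1/2]$ be constants. A block $J$ of level $\ell$ is \emph{clean} if
\begin{equation}\label{clean}
\sum_{J'\text{ subblock of }J}\|U_{J'}\trans\vp\|^2>\beta_\ell^2\|\vp\|^2\qquad\text{for all }0\ne\vp\in\cZ_J .
\end{equation}
Suppose that $J$ is not clean, but all its proper subblocks are. A \emph{repair} of $J$ takes a unit $\vp\in\cZ_J$ violating (\ref{clean}), appends the column
$\vp'=(I-U_JU_J\trans)\vp$ to $U_J$, and deletes the rows with $\|\vp'(i)\|^2>K_\ell^{15}/|J|$.
A repair deletes at most $K_\ell^{-15}|J|$ rows. Since $\Pi+(I-\Pi)^2\preceq I$ for $0\preceq\Pi\preceq I$, we always have $\|U_J\|\le1$.

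\begin{theo}\label{frame}
The constants $\beta_\ell$ can be chosen, depending only on $d$, so that in every sequence of deletions and repairs each block of level $\ell$ is repaired at most $K_\ell^{14}$ times.
\end{theo}

We need two lemmas. In both of them $J\in\pi_S$ is a fixed block of level $\ell\ge2$, and all operators act on functions supported in $J$.
A \emph{letter} of type $T\subsetneq S$ is an operator $Z$ with $\|Z\|\le1$ and $|Z|\le K_{|T|}^{30}P_T$, such that $|Z|$ vanishes in the rows and columns deleted at the outset.

\begin{lemma}\label{word}
Let $Z_1,\ldots,Z_q$ be letters whose types have union $S$, where $q$ is bounded in terms of $d$.
Let $D\subseteq J$. Suppose that for some $m$ all nonzero rows, or all nonzero columns, of $|Z_m|$ lie in $D$. Then there is an operator $Y$ with
\[
\|Z_1\cdots Z_q\vp\|\le o(1)\|\vp\|+\|Y\vp\|\ \text{ for all }\vp,\qquad \|Y\|_F^2=O(K_\ell^6|D|/|J|).
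\]
\end{lemma}
\proof
Let $T_m$ be the type of $Z_m$, and $S_m=T_1\cup\ldots\cup T_m$. We construct $Y_m$ with
\[
\|Z_1\cdots Z_m\vp\|\le o(1)\|\vp\|+\|Y_m\vp\|,\qquad |Y_m|\le K_{|S_m|}^{O(1)}P_{S_m}.
\]
In addition, once the letter localized in $D$ has occurred, the entries of $|Y_m|$ will sum to at most $K_{|S_m|}^{O(1)}|D|$.
Take $Y_1=Z_1$. For $m>1$ let $V=Y_{m-1}Z_m$. If $S_{m-1}$ and $T_m$ are comparable, take $Y_m=V$.

Otherwise let $\ell'=|S_m|$, $r=r_{\ell'}$ and $M=K_{\ell'-1}$. Then $|V|\le M^{O(1)}P_{S_{m-1}}P_{T_m}$. The singular value decomposition gives
\[
\|V\vp\|\le M^{-1}\|\vp\|+\|V'\vp\|,\qquad V'=M^{2r}(V\trans V)^r .
\]
By (\ref{hier}), $|V'|\le\eta_{\ell'}^{-1/2}(P_{T_m}P_{S_{m-1}}P_{T_m})^r$. Obtain $Y_m$ from $V'$ by erasing the entries in the places of the large entries of this power.
The row and column sums of $|V'-Y_m|$ are at most $\eta_{\ell'}^{1/2}$, because of the deletion at the outset. Hence $\|V'-Y_m\|=o(1)$. Also $|Y_m|\le K_{\ell'}^2P_{S_m}$.
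The row and column sums of $|V|$ are at most $M^{O(1)}$. So if the localized letter has occurred, the entries of $|Y_m|$ sum to at most $M^{O(r)}|D|\le K_{\ell'}^2|D|$.

The second case applies at the first $m$ with $S_m=S$. The later letters contribute a total factor $K_{\ell-1}^{O(1)}\le K_\ell$.
Thus the entries of $|Y_q|$ are at most $K_\ell^3/|J|$, and their sum is at most $K_\ell^3|D|$. Take $Y=Y_q$. \qed

Assume now that Theorem \ref{frame} holds for levels below $\ell$, and fix a finite sequence of deletions and repairs.
For $T\subsetneq S$ let $A_T$ consist of the columns of all subblocks of $J$ of type $T$, and let $A$ consist of all the $A_T$.
Then $\|A_T\|\le1$ and $\Pi_T=A_TA_T\trans$ satisfies $|\Pi_T|\le K_{|T|}^{29}P_T$. So $\Pi_T$ is a letter.
Coefficient vectors at different times are compared by padding with zeros.

Say that a deletion \emph{touches} the deleted row, and that a repair of a proper subblock touches all rows of that subblock.
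Divide time into \emph{epochs}, in each of which at most $K_\ell^{-7}|J|$ rows of $J$ are touched. A new epoch begins just after the event which would exceed this bound.
There are $O(K_{\ell-1}^{14}|J|)$ touches in all, and hence $O(K_\ell^7K_{\ell-1}^{14})$ epochs.

The product used in the next proof is suggested by the Weinberg--van Winter equation for many-body operators \cite[\S XIII.5]{RS78}.

\begin{lemma}\label{fred}
There is a constant $C_\ell\ge1$, depending only on $d$ and $\beta_{\ell-1}$, with the following property.
For each epoch there is a matrix $Y$ with $\|Y\|_F^2=O(K_\ell^6)$ such that, at every time in the epoch when the proper subblocks of $J$ are clean,
\begin{equation}\label{fredineq}
\|x\|^2\le C_\ell^2\|Ax\|^2+\|Yx\|^2\qquad\text{for all }x\perp\ker A .
\end{equation}
\end{lemma}
\proof
For $k\in S$ let $E_k$ be the coordinate projection onto the columns whose type does not contain $k$.
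The subblocks of type $S\setminus\{k\}$ are clean, so the nonzero singular values of $AE_k$ lie in $[\beta_{\ell-1},2^{d/2}]$. With $^+$ denoting the Moore--Penrose inverse, put
\[
M_k=\big(I-(AE_k)^+A\big)(I-E_k),\qquad M=\Big(\prod_{k\in S}M_k\Big)^3 .
\]
Let $x\perp\ker A$. Then $E_kx\perp\ker AE_k$, so $E_kx=(AE_k)^+AE_kx$ and $M_kx=x-(AE_k)^+Ax$.
The norms of the $M_k$ are bounded by a constant. Telescoping gives $\|Mx-x\|\le C'\|Ax\|$, where $C'$ depends only on $d$ and $\beta_{\ell-1}$.

Replace each $(AE_k)^+$ by $\mathsf q(E_kA\trans AE_k)E_kA\trans$, where $\mathsf q(\xi)$ is a fixed polynomial close to $1/\xi$ on $[\beta_{\ell-1}^2,2^d]$.
We choose $\mathsf q$ so that the resulting operator $\tilde M$ satisfies $\|M-\tilde M\|\le1/4$.
Expand $\tilde Mx$ by types. It is a linear combination, of bounded length and with bounded coefficients, of vectors
\[
(A_{T_0}\trans A_{T_1})(A_{T_1}\trans A_{T_2})\cdots(A_{T_q}\trans A_{T_{q+1}})x_{T_{q+1}}
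=A_{T_0}\trans\Pi_{T_1}\cdots\Pi_{T_q}A_{T_{q+1}}x_{T_{q+1}} .
\]
A factor $I-E_k$ forces the current type to contain $k$. So in each of the three copies of $\prod_kM_k$ the types visited have union $S$.
They are proper subsets of $S$, so each copy uses at least one factor $A\trans A$. The middle copy therefore shows that $T_1\cup\ldots\cup T_q=S$.

Let the superscript $0$ refer to the beginning of the epoch, and let $D$ be the set of rows touched since then.
The nonzero rows of $A_T-A_T^0$ lie in $D$. Hence $\Pi_T-\Pi_T^0$ is a sum of two letters localized in $D$ as in Lemma \ref{word}.
Telescoping, and using $|D|\le K_\ell^{-7}|J|$, we deduce from that lemma that
\[
\|\Pi_{T_1}\cdots\Pi_{T_q}A_{T_{q+1}}-\Pi^0_{T_1}\cdots\Pi^0_{T_q}A^0_{T_{q+1}}\|=o(1).
\]
(For the difference in the last factor, absorb the projection onto $D$ into the preceding letter.)
Now apply Lemma \ref{word}, with $J$ in place of $D$, to each product $\Pi^0_{T_1}\cdots\Pi^0_{T_q}$.
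Stacking the resulting matrices, multiplied by $A^0_{T_{q+1}}$ and by a constant, we get $Y'$ with $\|Y'\|_F^2=O(K_\ell^6)$ and
$\|\tilde Mx\|\le o(1)\|x\|+\|Y'x\|$. This $Y'$ is the same throughout the epoch.
Altogether $\|x\|/2\le C'\|Ax\|+\|Y'x\|$, which gives (\ref{fredineq}). \qed

\textbf{Proof of Theorem \ref{frame}.}
Let $\beta_1=1/2$. For a block of level $1$ the space $\cZ_J$ is spanned by a single $\chi=\chi_{k,j}$.
The eigenvalue of $U_JU_J\trans$ on it is at most $1/4$ before a column is appended, and at least $3/4$ afterwards.
Under deletions this eigenvalue varies in proportion to $\|\chi\|^2$, which lies in $[\nu^2,2Ne^{2L}]$ unless it is zero. So there are $O(L)\le K_1^{14}$ repairs.

Let $\ell\ge2$ and $\beta_\ell=1/(10C_\ell)$. Fix $J$, an epoch, and its matrix $Y$. For $\lambda>0$ consider the subspace
\[
\cK_\lambda=\{(\lambda x,\xi):\ Ax=U_J\xi\}.
\]
It only grows with time, because deletions remove equations and repairs add unknowns. Let $\Psi_\lambda$ be the trace on $\cK_\lambda$ of the quadratic form
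$(x',\xi)\mapsto\|Yx'\|^2$. Then $\Psi_\lambda$ is nondecreasing in time, and $0\le\Psi_\lambda\le\|Y\|_F^2$.

Consider a repair of $J$, with $\vp,\vp'$ as above and $U=U_J$ taken before the repair. Put
\[
E(\lambda)=\min\{\lambda^2\|x\|^2+\|\xi\|^2+1:\ Ax=U\xi+\vp'\}.
\]
The subblocks of level $1$ are clean. So by (\ref{floor}) we have $\vp'=Ax$ for some $x$ with $\|x\|\le e^{O(L)}$.
Thus $E(\lambda_0)\le2$ for some $\lambda_0=e^{-O(L)}<1/C_\ell$, which may be fixed in advance.
On the other hand, $\vp$ violates (\ref{clean}). Multiplying the constraint by $\vp$ we get
\[
\tfrac12\le1-\|U\trans\vp\|^2=\vp\trans\vp'=\vp\trans(Ax-U\xi)\le\beta_\ell(\|x\|^2+\|\xi\|^2)^{1/2}.
\]
Hence $E(\lambda_1)\ge25$ for $\lambda_1=1/C_\ell$.

Let $(x_\lambda,\xi_\lambda)$ attain $E(\lambda)$. Then $x_\lambda\perp\ker A$ and $E'(\lambda)=2\lambda\|x_\lambda\|^2$.
Also $\|Ax_\lambda\|^2\le E(\lambda)$, since $\|[U\ \vp']\|\le1$.
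Appending $\vp'$ adds to $\cK_\lambda$ the direction $(\lambda x_\lambda,\xi_\lambda,1)$, which by minimality is orthogonal to the old subspace.
By (\ref{fredineq}), the increase of $\Psi_\lambda$ is
\[
\frac{\lambda^2\|Yx_\lambda\|^2}{E(\lambda)}\ \ge\ \frac{\lambda E'(\lambda)}{2E(\lambda)}-C_\ell^2\lambda^2 .
\]
Therefore $\int_{\lambda_0}^{\lambda_1}\Psi_\lambda\,d\lambda/\lambda$ increases by at least $\frac12\log\frac{25}2-\frac12>\frac12$.
This integral is $O(K_\ell^6L)$. So $J$ is repaired $O(K_\ell^6L)$ times in each epoch, and $O(K_\ell^{13}K_{\ell-1}^{14}L)\le K_\ell^{14}$ times in all. \qed

\begin{lemma}\label{cost}
Suppose that rows are deleted in $m$ rounds. All blocks can be made clean at the outset and after each round, at a total cost of
$N^{O(\delta)}(|\Omega|+(m+1)n^{2.372})$ operations. The rows deleted at the outset and by repairs form a fraction $o(1/\log N)$ of $\Omega$.
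\end{lemma}
\proof
By Theorem \ref{frame}, the repairs delete at most $2^d|\Omega|/K_1$ rows. There are $nN^{O(\delta)}$ columns in all, and each row meets $N^{O(\delta)}$ of them.
So all inner products among the columns and the $\chi_{k,j}$ can be maintained, and the new columns evaluated, in $N^{O(\delta)}(|\Omega|+n^2)$ operations.

Let $n_J$ be the number of pairs $(k,j)$ in the definition of $\cZ_J$. Then $\sum_Jn_J=O(n)$.
In the basis of the nonzero $\chi_{k,j}$, condition (\ref{clean}) says that a certain matrix of order at most $n_J$ is positive definite.
We can test it, and find a violating $\vp$ if there is one, in $N^{O(\delta)}n_J^{2.372}$ operations.

Order the blocks by increasing $n_J$; proper subblocks of $J$ precede $J$. A block is marked at the outset and whenever it loses a row.
Always test the first marked block, repair it if it fails, and unmark it if it passes.
Between two tests of $J$ in the same round there is a repair of $J$ or of a later block. There are $O(n/n_J)$ such blocks.
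So $J$ is tested at most $m+1+N^{O(\delta)}n/n_J$ times. Summing over $J$ gives the bound. \qed

\section{Proof of the main theorem}

We first solve the following detection problem. We hold vectors $v_1,\ldots,v_N\in\R^n$, each with at most $d$ nonzero coordinates, of modulus at most $e^L$.
In each of $m$ rounds we receive a positive semidefinite matrix $Q$ with
\[
\tr Q\le e^L,\qquad\sum_iv_i\trans Qv_i\le W,
\]
where $W\ge1$ is given. We then \emph{release} some indices $i$, and the corresponding $v_i$ are replaced by arbitrary vectors of the same kind.
We must ensure that after each round, for every $i$, the sum of $(v_i\trans Qv_i)^{1/2}$ over the rounds since $v_i$ was supplied is at most $1$.
The data may depend on our earlier answers.

\begin{theo}\label{detect}
Fix $d$ and $\delta>0$. There is $\alpha>0$ such that for large $N$, $n\le dN$, $\log N\le L\le N^\alpha$ and $1\le m\le N^2$,
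the detection problem can be solved in $N^{O(\delta)}(N+m\sqrt{NW}+mn^{2.372})$ expected operations. This also bounds the number of releases.
\end{theo}
\proof
Assume $\delta<1$ and take $\alpha=\alpha_1/2$. Regard $v_i$ as a row whose positions $\iota_k(i)$ and numbers $v_{i,k}$ list its nonzero coordinates, padded by zero values if necessary.
The rows are stored in \emph{batches}, as in the logarithmic method \cite{BS80}. When a batch is formed, it is split into mixing sets by Lemma \ref{mix},
and each block of each set gets a counter equal to $0$. The first batch contains all rows and is never dissolved.

Consider one mixing set with all blocks clean, and let $A$ now consist of all its columns. For $h\in\R^n$ let $\vp_h=\sum_{k,j}h_j\chi_{k,j}$.
The $\mathbf e_0$-coordinate of $\vp_h(i)$ is $v_i\trans h$ for live $i$. Since the blocks of type $\an d$ are clean, the least norm solution $x(h)$ of $Ax=\vp_h$ satisfies
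$\|x(h)\|\le\|\vp_h\|/\beta_d$. If $V$ has the nonzero $\chi_{k,j}$ as columns, then
\[
x(h)=A\trans V(V\trans AA\trans V)^{-1}V\trans\vp_h .
\]
So the matrix of the linear map $h\mapsto x(h)$ is obtained from the stored inner products in $N^{O(\delta)}n^{2.372}$ operations.
Write $Q=\sum_jh_jh_j\trans$ and let $q_J^2=\sum_j\|x_J(h_j)\|^2$, where $x_J$ is the part of $x$ belonging to $U_J$.
The numbers $q_J$ are computed from $Q$ by matrix multiplication, at the same cost.
The part of $U_J$ in a single row has norm at most $K_d^{15}/\sqrt{|J|}$. Hence for every live $i$
\begin{equation}\label{dom}
(v_i\trans Qv_i)^{1/2}\le\sum_{J\ni i}K_d^{15}q_J/\sqrt{|J|}.
\end{equation}

The \emph{height} of round $j$, and of the batch formed in it, is the exponent of $2$ in $j$. A round consists of the following actions.
\begin{enumerate}
\item Add $K_d^{15}q_J/\sqrt{|J|}$ to the counter of each block $J$. If the counter exceeds $2^{-d}$, delete all live rows of $J$.
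\item Dissolve the batches of smaller height than the round.
\item Release all rows which are not live in any batch, and form a new batch from their replacements.
\item Make all blocks clean by Lemma \ref{cost}. Rows deleted here are released in the next round.
\end{enumerate}
Action 4 is also performed before the first round. The required guarantee follows from (\ref{dom}), since a row lies in fewer than $2^d$ blocks of its mixing set.

There is at most one batch of each height. So at any time the blocks satisfy $\sum_J|J|=O(N\log N)$.
Summing over all mixing sets, $\sum_Jq_J^2\le\beta_d^{-2}(W+dN\nu^2\tr Q)=O(W)$.
When action 1 empties $J$, the size $|J|$ is at most $2^d|J|$ times its counter. By the Cauchy--Schwarz inequality, the total number of rows deleted by action 1 is
\[
\Delta\le2^dK_d^{15}\sum_{\text{rounds}}\sum_J\sqrt{|J|}\,q_J\le N^{O(\delta)}m\sqrt{NW}.
\]
Let $\Sigma$ be the sum of the initial sizes of all batches. Between two deletions a row enters $O(\log N)$ batches, since dissolving moves it to a greater height.
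By Lemma \ref{cost},
\[
\Sigma\le O(\log N)\big(N+\Delta+o(1/\log N)\Sigma\big),\qquad\text{so}\quad\Sigma=O((N+\Delta)\log N).
\]
Lemmas \ref{mix} and \ref{cost} bound the total cost by $N^{O(\delta)}(\Sigma+mn^{2.372})$. \qed

\textbf{Proof of Theorem \ref{expsum}.}
We run the procedure of Lemma \ref{path}. If $N$ is bounded or $L>N^{\alpha/2}$, we compute all gradients exactly, at a total cost $L^{O(1)}$.
Assume the contrary.

Let $\xi_i=a_i\trans y+c_i$ and $\theta=(\omega/\kappa^0)^{1/2}\le\sigma$. Apply Theorem \ref{detect}, with $O(L)$ in place of $L$, to the vectors $v_i=pa_i/\bar\theta_i$.
A bar denotes the value at the time when $v_i$ was last supplied. Restart the detection procedure with new vectors whenever $\log t$ has increased by more than $1/p$ since the last start.
There are $O(pL)$ restarts. A step $(h,D)$ taken from $(y,X)$ is one round, with
\[
Q=hh\trans+DX^{-1}D .
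\]
The step changes $\xi_i$ by $a_i\trans h$, and $\sqrt{u_i}$ by at most $|a_i\trans Da_i|/\sqrt{u_i}$. Both changes are at most $(a_i\trans Qa_i)^{1/2}$ in modulus.
So between rounds
\[
|\xi_i-\bar\xi_i|\le\bar\theta_i/p,\qquad|\sqrt{u_i}-\sqrt{\bar u_i}|\le\bar\theta_i/p,\qquad|z_i-\bar z_i|\le2\bar\sigma_i/p .
\]
By (\ref{sig}), the ratios $\sigma_i/\bar\sigma_i$ and $\theta_i/\bar\theta_i$ are $1+O(1/p)$. Since
$\tau=\omega\big(1+(\sqrt u/\theta)^2+(\sqrt u/\sigma)^{2p}\big)$, the ratio $\tau_i/\bar\tau_i$ lies between two positive constants.
It follows that in the next round
\[
\sum_iv_i\trans Qv_i=O\Big(\frac{p^2}\omega\tr HQ\Big)=O\Big(\frac{p^2}\omega\|(h,D)\|_X^2\Big)=O(p^2N/n).
\]
Thus we may take $W=O(p^2N/n)$. The bounds on $v_i$ and $\tr Q$ follow from Lemma \ref{path}.

We maintain $\sum_ie^{\bar\xi_i}a_i$, and a binary tree for sampling $i$ in proportion to $\bar\tau_i$. This costs $O(\log N)$ per release.
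By (\ref{grad}), the part of $\nabla\Phi$ that is not then explicitly available is the sum of the pairs
\[
\Big(\big(te^{\xi_i}-te^{\bar\xi_i}+g_i\big)a_i,\ \tfrac12\kappa_ia_ia_i\trans\Big).
\]
We have $t|e^{\xi_i}-e^{\bar\xi_i}|\sqrt{u_i}=O(\kappa_i^0\theta_i\sqrt{u_i})=O(\sqrt{\omega\kappa_i^0u_i})=O(\tau_i)$.
With (\ref{bal}), the $i$-th pair has dual norm $O(\tau_i)$. So a sampled pair divided by its probability is an unbiased estimate of the sum, of dual norm $O(n)$.
The average of $q$ independent samples has expected error $O(n/\sqrt q)$. By the bounded differences inequality, $q=O(n^2L/\gamma^2)$ samples per step
make all errors at most $\gamma$ with probability at least $3/4$. One sample costs $O(\log N)$ operations.

The number of rounds is $m=\sqrt n\,Lp^{O(1)}$, so $m\sqrt{NW}=NLp^{O(1)}$. Up to the first inaccurate gradient, if any, the expected cost is therefore $N^{O(\delta)}(N+n^{2.872})$.
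Stop the run after four times this bound, or at an undefined operation. Check $\|\nabla F(y)\|\le1/R$ directly, and repeat if the run has failed.
Each run succeeds with probability at least $1/2$. Finally replace $\delta$ by a small multiple of itself, and note that
$N^{\delta'}n^{2.872}\le N^{1+\delta'}+n^{2.88}$ for $\delta'\le0.002$. \qed

\textbf{Proof of Theorem \ref{maintheo}.}
Multiply $\cB$ by a constant so that its entries have sum at most $1$ and its positive entries are $e^{c_1},\ldots,e^{c_N}$, with $-\beta\le c_i\le0$ and $\beta=\log(Nb_{\max}/b_{\min})$.
The constant is absorbed in $x_1$ when a scaling is returned. Stack $x_1,\ldots,x_d$ into $y$, and $s_1,\ldots,s_d$ into $s$.
Let $a_i$ be the $0$--$1$ vector of the $d$ slices containing the $i$-th positive entry. Then $\nabla f(y)$ lists the slice sums of (\ref{scaling}).

Apply Theorem \ref{expsum} with $R=8n(\beta+3)/\eps^2$. We have $\nabla f(y)-s=\nabla F(y)-y/R$.
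So the first condition holds if $\|y\|/R\le\eps/(2\sqrt n)$. Otherwise $\|y\|^2/(2R)>\beta+3$.
By strong convexity, $F(y)\le F(0)+R\|\nabla F(y)\|^2/2\le2$. Hence for each $i$
\[
s\trans y>f(y)+\beta+1>\log f(y)+\beta\ge a_i\trans y .
\]
Subtract $s_k\trans x_k$ from all coordinates of $x_k$, for each $k$. The new vectors satisfy (\ref{cert}). \qed

\textbf{Proof of Corollary \ref{transport}.}
Let $\Gamma_i$ be the cost of the $i$-th cell and $\eta=\eps/(3\log N+3)$. Repeat the preceding proof with $c_i=-\Gamma_i/\eta-\log N$ and $\beta=1/\eta+\log N$.
By feasibility the first condition holds. So the entries $q_i=e^{a_i\trans y+c_i}$ of $\cA$ have sum in $[1-\eps,1+\eps]$. Let $q^*$ be an optimal tensor. Then
\[
\sum_i(q_i-q_i^*)c_i=\sum_iq_i\log q_i-\sum_iq_i^*\log q_i-y\trans\nabla F(y)+\frac{\|y\|^2}R\ \ge\ -2\log N-3 .
\]
Indeed, the first sum on the right is at least $-2\log N-1$, the second is at most $\log2$, and the last two terms total at least $-R\|\nabla F(y)\|^2/4\ge-1$.
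Therefore $\sum_i(q_i-q_i^*)\Gamma_i\le\eta(3\log N+3)=\eps$. \qed

\section{Remarks}

Theorem \ref{maintheo} is an asymptotic statement. The constant $C$ and the implied constants grow very rapidly with $d$ and $1/\delta$, and the exponent $2.88$ uses fast matrix multiplication.
We count operations on real numbers and make no claim about bit complexity or numerical performance.

The first condition of Theorem \ref{maintheo} does not imply that an exact scaling exists. For $d\ge3$ an infeasible problem can be exponentially close to a feasible one \cite{FR21},
and for exponentially small $\eps$ the term $L^C$ dominates (\ref{time}).

For matrices the term $n^{2.88}$ is unnecessary \cite{CKL22}. We do not know how far it can be lowered for $d\ge3$, or whether a bound like (\ref{time}) holds with polynomial dependence on $d$.

\begin{thebibliography}{99}\small
\bibitem{AZ17} Z. Allen-Zhu, Y. Li, R. Oliveira and A. Wigderson, Much faster algorithms for matrix scaling, FOCS 2017.
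\bibitem{AG23} S. Apers and S. Gribling, Quantum speedups for linear programming via interior point methods, arXiv:2311.03215.
\bibitem{ABS15} S. Arora, B. Barak and D. Steurer, Subexponential algorithms for unique games and related problems, \emph{J. ACM} 62 (2015).
\bibitem{Aug26} B. Augustino, Y. Sun, A. Acharya, S. Chakrabarti, J.L. Kim, S.H. Sureshbabu and C. Che, Faster algorithms for multimarginal optimal transport, arXiv:2608.09513.
\bibitem{BR89} R.B. Bapat and T.E.S. Raghavan, An extension of a theorem of Darroch and Ratcliff in loglinear models and its application to scaling multidimensional matrices, \emph{Linear Algebra Appl.} 114/115 (1989).
\bibitem{BS80} J.L. Bentley and J.B. Saxe, Decomposable searching problems I, \emph{J. Algorithms} 1 (1980).
\bibitem{BLN20} J. van den Brand, Y.T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song and D. Wang, Bipartite matching in nearly-linear time on moderately dense graphs, FOCS 2020.
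\bibitem{BLSS20} J. van den Brand, Y.T. Lee, A. Sidford and Z. Song, Solving tall dense linear programs in nearly linear time, arXiv:2002.02304.
\bibitem{Bro97} A.Z. Broder, On the resemblance and containment of documents, Compression and Complexity of Sequences 1997.
\bibitem{BLNW20} P. B\"urgisser, Y. Li, H. Nieuwboer and M. Walter, Interior-point methods for unconstrained geometric programming and scaling problems, arXiv:2008.12110.
\bibitem{CKL22} L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, FOCS 2022.
\bibitem{CMTV17} M.B. Cohen, A. Madry, D. Tsipras and A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, FOCS 2017.
\bibitem{FL89} J. Franklin and J. Lorenz, On the scaling of multidimensional matrices, \emph{Linear Algebra Appl.} 114/115 (1989).
\bibitem{FR21} C. Franks and P. Reichenbach, Barriers for recent methods in geodesic optimization, arXiv:2102.06652.
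\bibitem{Fri} S. Friedland, Positive diagonal scaling of a nonnegative tensor to one with prescribed slice sums, \emph{Linear Algebra Appl.} 434 (2011).
\bibitem{JKLS25} S. Jiang, M. Kapralov, L. Li and A. Sidford, Generalized flow in nearly-linear time on moderately dense graphs, FOCS 2025.
\bibitem{LS19} Y.T. Lee and A. Sidford, Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves, arXiv:1910.08033.
\bibitem{LSW15} Y.T. Lee, A. Sidford and S.C. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, FOCS 2015.
\bibitem{LHCJ22} T. Lin, N. Ho, M. Cuturi and M.I. Jordan, On the complexity of approximating multimarginal optimal transport, \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{RS78} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics IV}, Academic Press, 1978.
\bibitem{WXXZ24} V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, New bounds for matrix multiplication: from alpha to omega, SODA 2024.
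\end{thebibliography}
\end{document}
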